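# Turnstile Lewis weight sampling and the price of efficient coreset extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a turnstile stream, the entries of a matrix $A\in\mathbb R^{n\times d}$ receive additive updates in arbitrary order. Munteanu and Omlor (2024a) extract coresets for $\ell_p$, ReLU, logistic and probit regression from a linear sketch of such a stream. Their sketch exceeds the coreset in size by a factor polynomial in $d$, $1/\varepsilon$ and the data complexity $\mu$. For all four losses and all $p\in[1,2]$, we reduce this overhead to $\tilde O(\mu/\varepsilon)$: a sketch with $\tilde O(\mu^2d/\varepsilon^3)$ rows yields a coreset of size $\tilde O(\mu d/\varepsilon^2)$ in polynomial time. If one-way functions exist, this is essentially optimal for $p=1$, which includes logistic regression. Every polynomial-time turnstile algorithm then needs $\mu^2d^{2-o(1)}/\varepsilon^3$ bits to output a coreset of any size. The obstacle is computational, since we also show that $\tilde O(\mu d/\varepsilon^2)$ rows suffice when extraction time is unrestricted.

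## 1 Introduction

Many regression problems minimize a function $f(z)=\sum_{i=1}^n g(a_iz)$, where the $a_i$ are the rows of a tall matrix $A$. There are two standard ways to shrink such a problem. A *coreset* replaces the data by a few weighted points. The result is a smaller instance of the same problem, so it stays convex and existing solvers apply. A *linear sketch* stores $\Pi A$ for a random matrix $\Pi$ that is independent of the data. It can be maintained in a *turnstile stream*, which starts from $A=0$ and consists of updates $A_{ij}\leftarrow A_{ij}+v$.

**Definition 1.1.** Vectors $a'_1,\dots,a'_m\in\mathbb R^d$ with weights $w_i\ge0$ form an *$\varepsilon$-coreset* if $\sum_i w_ig(a_i'z)=(1\pm\varepsilon)f(z)$ for all $z\in\mathbb R^d$. The $a_i'$ need not be rows of $A$.

Munteanu and Omlor (2024a) combined the two approaches by recovering a perturbed leverage score sample from a sketch. For $p\in[1,2]$ they treat
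$$g(t)=|t|^p,\qquad g(t)=t_+^p,\qquad g(t)=\ln(1+e^t)\ \ (p=1),\qquad g(t)=-\ln\Phi_p(-t).\tag{1}$$
Here $t_\pm=\max\{\pm t,0\}$, and $\Phi_p$ is the distribution function with density $\varphi(t)\propto e^{-|t|^p/p}$. For the last three losses, $A$ is assumed to be *$\mu$-complex* for a given $\mu\ge1$. This means $\|(Az)_+\|_p^p\le\mu\|(Az)_-\|_p^p$ for all $z$. For the first loss we put $\mu=1$.

The ratio between the number of sketch rows and the coreset size is the *overhead*. For logistic regression, their overhead is $\tilde O(\mu d^{5/2}/\varepsilon)$.

> **Question 1:** *How much overhead is needed to extract a coreset from a turnstile sketch?*

Our upper bounds hold for the following class, which contains the losses (1).

**Definition 1.2.** A loss $g\ge0$ is *regular*, with exponent $p\in[1,2]$ and offset $b\in\{0,1\}$, if for some constant $C_g$:

- (R1) $g^{1/p}$ is $C_g$-Lipschitz;
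- (R2) if $p>1$, then $|g'(s)-g'(t)|\le C_g|s-t|^{p-1}$ for all $s,t$;
- (R3) $|g^{1/p}-h|\le C_gb$ for a function $h\ge0$ with $h(xt)=xh(t)$ for all $x\ge0$.

Throughout, $\delta\in(0,1/2)$ is the failure probability, $d\le n$, and $\Lambda=\ln(2n/\delta)$. Constants depend only on $p$ and $g$, and $\tilde O$ hides powers of $\Lambda$.

### 1.1 Our contributions

1. We sample by Lewis weights in a turnstile stream, with a perturbation that is small in all directions at once (Theorem 2.1). We also obtain optimal conditioning up to constant factors (Theorem 2.2). This answers the question of Munteanu and Omlor (2024a) on $\ell_p$ spanning sets.
2. For all losses (1), we extract a coreset of size $\tilde O(\mu d/\varepsilon^2)$ from $\tilde O(\mu^2d/\varepsilon^3)$ sketch rows in polynomial time (Theorem 3.1).
3. With unrestricted extraction time, $\tilde O(\mu d/\varepsilon^2)$ rows suffice (Theorem 4.1).
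4. For $p=1$, assuming one-way functions, no polynomial-time algorithm can improve the exponent of $\mu$, $d$ or $1/\varepsilon$ in the space bound of item 2 (Theorem 4.2).

The table compares overheads up to logarithmic factors. In it, $\Gamma=d^{3-p/2}$ for $p<2$ and $\Gamma=d$ for $p=2$.

| Loss | Munteanu and Omlor (2024a) | Theorem 3.1 (polynomial time) | Theorem 4.1 (unrestricted time) |
|---|---|---|---|
| $\ell_p$ | $(\Gamma/\varepsilon)^p$ | $1/\varepsilon$ | $1$ |
| $p$-ReLU | $(\mu\Gamma/\varepsilon)^p$ | $\mu/\varepsilon$ | $1$ |
| logistic | $\mu d^{5/2}/\varepsilon$ | $\mu/\varepsilon$ | $1$ |
| $p$-probit | $(\mu^2\Gamma/\varepsilon)^p$ | $\mu/\varepsilon$ | $1$ |

Our logarithmic factors are larger than theirs. For least squares, ordinary subspace embeddings with $O(d/\varepsilon^2)$ rows remain preferable.

### 1.2 Comparison to related work

The closest work is Munteanu and Omlor (2024a), which builds on Mahabadi et al. (2020). We keep their idea of conditioning a CountSketch (Charikar et al., 2004) by right-multiplication after the stream ends. Our coreset size matches the off-line bound stated by Munteanu and Omlor (2024b) for the ReLU and logistic losses, although we do not use that result. Even with a sample of this size, the earlier turnstile theorem needs $\tilde O(\mu^2d^{7/2}/\varepsilon^3)$ rows for logistic regression.

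Other sketches give different guarantees. Those of Munteanu et al. (2023) achieve constant factors or depend exponentially on $1/\varepsilon$. Mai et al. (2023) estimate hinge-like losses from $\tilde O(\mu^2d/\varepsilon^2)$ rows by a non-convex median estimator. Theorem 4.1 improves this by a factor $\mu$. Dexter et al. (2024) prove lower bounds of $\tilde\Omega(d/\varepsilon^2)$ and $\tilde\Omega(\mu d)$ bits for approximating the logistic loss.

Several of our tools are known.

- Nested subsampling with heavy hitters goes back to Indyk and Woodruff (2005). The telescoping estimator is due to Braverman and Ostrovsky (2013).
- Refining a chain of coarse approximations follows Li et al. (2013) and, in turnstile streams, Kapralov et al. (2014).
- Our chaining argument adapts Bourgain et al. (1989) and Schechtman and Zvavitch (2001). Jambulapati et al. (2024) developed such arguments for general losses, using continuity of $\sqrt g$.
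- Signatures were used to prove hardness of private synthetic data by Dwork et al. (2009) and Ullman and Vadhan (2011), and of private coresets by Ghazi et al. (2026). We turn this technique into a space lower bound.
- Our hard instance borrows the hypercube blocks of Li et al. (2021) and the rescaled negative copy of the data used by Dexter et al. (2024).

## 2 Algorithms and technical overview

Call $B$ a *reference* for $A$ if it has rank $d$, has $e^{O(\Lambda)}$ rows, and satisfies $\|Az\|_p\le\|Bz\|_p$ for all $z$. From the Lewis weights of $B$ we compute a matrix $P\in\mathbb R^{d\times d}$ (Lemma A.1) such that
$$|vz|\le\|vP\|_2\|Bz\|_p\quad\text{for all }v,z,\qquad\qquad \sum_i\|a_iP\|_2^p\le4d.\tag{2}$$
We write
$$u_i=\|a_iP\|_2^p+1/n,\qquad N(z)=bn+\|Bz\|_p^p.$$

### 2.1 Idea 1: exact weights and independent noise

We repeatedly discard a random half of the rows. A row joins the sample at the first level $\ell$ at which it appears heavy, and it receives weight $2^\ell$. This decision precedes the next coin toss, so errors in estimating its norm cause no bias.

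The row itself is read from a second sketch, in a bucket containing no other heavy row. The resulting perturbations are independent and symmetric. We can therefore bound their total effect for all $z$ at once. Applying Hölder's inequality to each row separately would lose powers of $d$.

An *$r$-sketch on $I\subseteq[n]$* is a matrix with $r\lceil C\Lambda\rceil$ rows, called buckets. Its columns outside $I$ are zero. All other entries are independent, equal $+1$ and $-1$ with probability $1/(2r)$ each, and are zero otherwise. A bucket *contains* $i$ if its $i$-th entry is non-zero.

> **Algorithm 1: Lewis weight sampling.** Parameters: $k\ge1$ and $\eta\in(0,1]$.
>
> Put $K=k/\eta$ and $L=\max\{0,\lceil\log_2(n/k)\rceil\}$. Let $r$ be the least power of two with $r\ge1600Kd$.
>
> *Sketching stage.* Draw independent signs $\sigma_{\ell i}$. Let $I_0=[n]$ and $I_{\ell+1}=\{i\in I_\ell:\sigma_{\ell i}=1\}$. For $0\le\ell\le L$, maintain $\Pi_\ell A$ and $\Pi'_\ell A$, where $\Pi_\ell,\Pi'_\ell$ are independent $r$-sketches on $I_\ell$.
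>
> *Extraction stage, given $P$.* Start with $S=\emptyset$. For $\ell=0,\dots,L$:
>
> 1. For $i\in I_\ell\setminus S$, let $m_i$ be the median of $\|(\Pi_\ell A)_jP\|_2$ over the buckets $j$ containing $i$.
> 2. Put $\theta_\ell=(k2^\ell)^{-1/p}$ and $\vartheta_\ell=(K2^\ell)^{-1/p}$.
> 3. Let $S_\ell=\{i\in I_\ell\setminus S:m_i\ge\theta_\ell/2\}$ if $\ell<L$, and let $S_L=I_L\setminus S$. Add $S_\ell$ to $S$.
> 4. Let $R_\ell=I_\ell\setminus S$ and $H_\ell=S\cup\{i\in R_\ell:m_i\ge\vartheta_\ell/2\}$.
> 5. For $i\in S_\ell$, take the first bucket $j$ of $\Pi'_\ell$ that contains $i$ and no other member of $H_\ell$. Set $\tilde a_i=(\Pi'_\ell)_{ji}(\Pi'_\ell A)_j$ and $w_i=2^\ell$.
>
> Return $(i,\tilde a_i,w_i)_{i\in S}$. Report failure if a required bucket does not exist.

We say *with high probability* (w.h.p.) when the failure probability is at most $e^{-c\Lambda}$, where $c$ can be made any constant by adjusting the other constants.

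**Theorem 2.1.** Fix a reference $B$ and a regular loss $g$, and let $k\ge C\Lambda^5$. Algorithm 1 uses $O(\Lambda^2kd/\eta)$ sketch rows. For $i\in S$ put
$$e_i=\tilde a_i-a_i,\qquad \lambda_i=\max\{1,kw_iu_i\},\qquad c_i=\min\{\lambda_i,k/\Lambda^5\}\ge1.$$
Then w.h.p.:

1. $|S|\le160kd$ and $\sum_{i\in S}w_iu_i\le10d$;
2. for all $z$ and all $\gamma\in(0,1]$,
$$\Big|\sum_{i\in S}w_ig(a_iz)-f(z)\Big|\le\gamma f(z)+O\Big(\frac{\Lambda^5}{\gamma k}\Big)N(z);$$
3. $w_i\|e_iP\|_2^p=O(\Lambda^2\eta/k)$ for all $i\in S$;
4. $\sum_{i\in S}c_iw_i|e_iz|^p\le O(\eta)\|Bz\|_p^p$ for all $z$.

### 2.2 Idea 2: conditioning by repeated sampling

The bounds (2) hold even when $B$ greatly overestimates $A$. So the sampler can start from a crude reference and use its output to improve it. No reweighting of the sketched rows is needed.

> **Algorithm 2: Conditioning.** Maintain an $\ell_2$ subspace embedding $\Pi A$ and $O(\Lambda)$ independent sketches of Algorithm 1. These use a small constant $\eta$ and $k=C\Lambda^5/\eta^2$.
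>
> Start with $B=\sqrt n\,\Pi A$. For each sketch in turn, extract a sample using the current $B$, form the matrix $\tilde A$ with rows $w_i^{1/p}\tilde a_i$, and replace $B$ by the stacked matrix $[\tilde A;\,8^{-1/p}B]$.

**Theorem 2.2.** Algorithm 2 uses $O(\Lambda^8d)$ sketch rows and polynomial time. W.h.p. its output satisfies $\|Az\|_p^p\le\|Bz\|_p^p\le2\|Az\|_p^p$ for all $z$.

Any off-line conditioning method can now be run on $B$. In particular, if $BR$ is an $\ell_p$ spanning set (Woodruff and Yasuda, 2023), then so is $AR$, with only a constant factor loss.

### 2.3 Space complexity

We count the memory kept during the stream. If the entries of $A$ are polynomially bounded integers, each counter takes $O(\Lambda)$ bits.

As in Munteanu and Omlor (2024a), the random bits can come from the generator of Nisan (1992). It fools read-once computations with space $s$ and $R$ random bits, up to error $2^{-s}$, using a seed of length $O((s+\log R)\log R)$.

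To apply it, fix $P$ and a possible value $\Sigma$ of one sketch. A single scan over the random columns can verify that the sketch equals $\Sigma$ and run the extraction on $\Sigma$. For this it stores the sparse columns of the sets $H_\ell$, and rejects if they exceed their w.h.p. size bounds. Summing the error over all $\Sigma$ shows that the success probability is preserved. Each sketch gets its own seed, and the total space grows only by logarithmic factors.

## 3 Applications

### 3.1 Idea 3: cancelling the first-order perturbation

For $p=1$, item 4 of Theorem 2.1 and the Lipschitz property show that $\eta\approx\varepsilon/\mu$ suffices. For $p>1$, the triangle inequality would require $\eta\approx\varepsilon^p/\mu$. However, the first-order terms $g'(a_iz)\,e_iz$ carry independent random signs. We prove that they cancel for all $z$ simultaneously, so $\eta\approx\varepsilon/\mu$ suffices for every $p$.

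**Theorem 3.1.** Let $g$ be regular, $\varepsilon\in(0,1)$ and $\nu\ge1$. There is a random matrix $\Pi$ with
$$O(\Lambda^8\nu^2d/\varepsilon^3)$$
rows, and w.h.p. $O(\Lambda^3)$ non-zero entries per column, with the following property. For every $A$ satisfying
$$bn+\|Az\|_p^p\le\nu f(z)\quad\text{for all }z,\tag{3}$$
a polynomial-time algorithm computes from $\Pi A$, with probability at least $1-\delta$, an $\varepsilon$-coreset of size $O(\Lambda^5\nu d/\varepsilon^2)$.

The losses (1) are regular, and (3) holds for them with $\nu=O(\mu)$. Thus $\tilde O(\mu^2d/\varepsilon^3)$ rows suffice, which is $\tilde O(\mu^2d^2/\varepsilon^3)$ bits.

## 4 Optimality of the overhead

### 4.1 Idea 4: estimating the loss from below

For a single query $z$, the sketch gives an interval containing $a_iz$. If we use the minimum of $g$ on this interval, the squared error is at most proportional to $g(a_iz)$ itself. The variance of the resulting estimator is then linear in $\mu$. An exhaustive search turns such estimates into a coreset.

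**Theorem 4.1.** If extraction time is unrestricted, the coreset guarantee of Theorem 3.1 holds for a linear sketch with $O(\Lambda^8\nu d/\varepsilon^2)$ rows.

### 4.2 Idea 5: signing the rows

We take about $\mu/\varepsilon$ groups, each with about $\mu d/\varepsilon^2$ rows. Every row carries almost $d$ digitally signed random bits. The last updates of the stream select one group.

The coreset inequalities force the output to contain valid signatures for most rows of that group. An efficient algorithm cannot forge signatures, so it must have remembered the bits. Since it did not know the group in advance, it must have done so for most groups.

**Theorem 4.2.** Assume that one-way functions secure against polynomial-size circuits exist. Fix constants $c_1\ge0$ and $c_2,\alpha>0$, and let $\mu=\lceil d^{c_1}\rceil$ and $\varepsilon=d^{-c_2}$. Let $g$ be the logistic loss, or the ReLU or probit loss with $p=1$.

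Consider a polynomial-time one-pass turnstile algorithm that, on every $\mu$-complex input, outputs an $\varepsilon$-coreset of any size with probability at least $2/3$. For all sufficiently large $d$, it uses at least
$$\mu^2d^{2-\alpha}/\varepsilon^3$$
bits on some integer matrix with $n\le\mu^2d/\varepsilon^3$ rows and entries in $[-\mu,\mu]$. This holds even if its random bits are free. With $\mu=1$, it also holds for the $\ell_1$ loss.

With free random bits, Theorem 4.1 uses only $\tilde O(\mu d^2/\varepsilon^2)$ bits on these inputs. The restriction to polynomial time is therefore necessary.

## 5 Conclusion

The overhead of turnstile coreset extraction need not depend polynomially on the dimension. It is $\tilde O(\mu/\varepsilon)$ in polynomial time and polylogarithmic in unrestricted time. Our lower bound matches the first of these for $p=1$ and polynomially related parameters, under a cryptographic assumption. We have not proved a matching bound for $p>1$. This remains open, as does the optimal power of $\log n$.

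## A Preliminaries

We use the following published results.

**Lewis position** (Lewis, 1978; Cohen and Peng, 2015). Let $B$ have rank $d$ and non-zero rows $b_j$, and let $p\in[1,2]$. There is a positive definite $M$ with
$$M=\sum_j\|b_j\|_*^{p-2}\,b_j^\top b_j,\qquad\text{where }\|v\|_*^2=vM^{-1}v^\top.$$
It can be approximated spectrally, within any constant factor, in polynomial time. Taking traces gives $\sum_j\|b_j\|_*^p=d$. We put $\|z\|_M^2=z^\top Mz$ and choose $P$ with $\|v\|_*\le\|vP\|_2\le2\|v\|_*$.

**Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|$, a Euclidean ball of radius $R$ is covered by $\exp(O(R^2(\mathbb E\|\mathbf g\|)^2/t^2))$ norm balls of radius $t$. Here $\mathbf g$ is a standard Gaussian vector.

**Vector Bernstein inequality** (Tropp, 2012). Consider independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $\theta$, with total second moment at most $\theta^2$. Their sum has norm $O(\Lambda\theta)$ w.h.p.

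**Subspace embeddings** (Cohen, 2016). There is a random $\Pi$ with $O(d\Lambda)$ rows and independent columns such that w.h.p. $\|Az\|_2\le\|\Pi Az\|_2\le2\|Az\|_2$ for all $z$. Each column has $O(\Lambda)$ non-zero entries, all of the same magnitude.

The last sketch reveals the row space of $A$. Restricting to that space, we assume that $A$ has rank $d$.

**Lemma A.1.** If $B$ is a reference, then (2) holds.

*Proof.* The Lewis equation gives
$$\|z\|_M^2\le\|Bz\|_p^p\,\max_j\big(|b_jz|/\|b_j\|_*\big)^{2-p}.\tag{4}$$
Since $|vz|\le\|v\|_*\|z\|_M$, this implies $\|z\|_M\le\|Bz\|_p$ and the first claim. Next, average $\|Az\|_p^p\le\|Bz\|_p^p$ over $z=M^{-1/2}\mathbf g$. This gives $\sum_i\|a_i\|_*^p\le\sum_j\|b_j\|_*^p=d$, and the second claim follows. ∎

Finally, let $\zeta_j$ be the entries of a bucket of an $r$-sketch. For any vectors $v_j$,
$$\mathbb E\Big\|\sum_j\zeta_jv_j\Big\|_2^p\le\mathbb E\Big(\sum_j\zeta_j^2\|v_j\|_2^2\Big)^{p/2}\le\frac1r\sum_j\|v_j\|_2^p.\tag{5}$$
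The first step is Jensen's inequality over the signs. The second is subadditivity of $x^{p/2}$.

## B Tools for the analysis

Fix $B$ and $P$. Let $V$ be a set of $e^{O(\Lambda)}$ non-zero vectors containing the rows of $B$, and put $\|z\|_V=\max_{v\in V}|vz|/\|v\|_*$.

**Lemma B.1.** For $t\in(0,2]$, the ball $\{z:\|Bz\|_p\le1\}$ has a partition into $\exp(O(\Lambda/t^p))$ parts of $V$-diameter at most $t$.

*Proof.* The whole ball has $V$-diameter at most $2$. By (4), a part of $V$-diameter at most $2t$ has squared $M$-diameter at most $2^p(2t)^{2-p}$. Also $\mathbb E\|M^{-1/2}\mathbf g\|_V=O(\sqrt\Lambda)$. The dual Sudakov inequality therefore splits this part into $\exp(O(\Lambda/t^p))$ parts of diameter at most $t$. Summing the exponents over dyadic scales proves the claim. ∎

**Lemma B.2.** Let $g$ be regular. Let $v_1,\dots,v_m$, with $m\le n$, and weights $\omega_i>0$ satisfy $\omega_i(\|v_iP\|_2^p+b/n)\le U$. For independent signs $\sigma_i$, w.h.p. all $z$ and all $\gamma\in(0,1]$ satisfy
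$$\Big|\sum_i\sigma_i\omega_ig(v_iz)\Big|\le\gamma\sum_i\omega_ig(v_iz)+O(\Lambda^3U/\gamma)\,N(z).$$

*Proof.* The case $N(z)=0$ is trivial. For other $z$, put
$$\chi_i(z)=\Big(\frac{\omega_ig(v_iz)}{UN(z)}\Big)^{1/p}.$$
By (R1), (R3) and (2), $\chi_i=O(1)$. Let $V$ consist of the rows of $B$ and the non-zero $v_i$.

*Covering numbers.* Write $z=xn^{1/p}y$ with $x\ge0$ and $\|By\|_p=1$. For fixed $x$, (R1) shows that each $\chi_i$ is $O(1)$-Lipschitz in $y$ with respect to $\|\cdot\|_V$. If $b=0$, then $\chi_i$ does not depend on $x$.

If $b=1$, then $\chi_i=q_i(x)/(1+x^p)^{1/p}$, where
$$q_i(x)=\Big(\frac{\omega_i}{Un}\Big)^{1/p}g^{1/p}(xn^{1/p}v_iy).$$
The function $q_i$ is $O(1)$-Lipschitz and $q_i(0)=O(1)$. By (R3), $|q_i(x)-x\kappa_i|=O(1)$ for $\kappa_i=(\omega_i/U)^{1/p}h(v_iy)=O(1)$. Thus $\chi_i$ is $O(1)$-Lipschitz in $x$, and $|\chi_i-\kappa_i|=O(1/x)$ for $x\ge1$. A grid of $O(t^{-2})$ values of $x$ therefore suffices for accuracy $O(t)$.

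In both cases, Lemma B.1 covers the vectors $\chi(z)$ by $\exp(O(\Lambda/t^p))$ balls of $\ell_\infty$ radius $t$. Put $\psi_i=\chi_i^{p/2}$ and note that $|x^{p/2}-y^{p/2}|\le|x-y|^{p/2}$. The set $\Psi$ of all vectors $\psi(z)$ lies in a cube $[0,C_0]^m$. It is covered by $\exp(O(\Lambda/t^2))$ balls of $\ell_\infty$ radius $t$.

*Chaining.* Fix $R\in\{1,2,4,\dots\}$ with $R=O(\sqrt m)$, and let $\Psi_R=\{\psi\in\Psi:\|\psi\|_2\le R\}$. For $1\le j\le J=\lceil\log_2 2m\rceil$, take an $\ell_\infty$ net inside $\Psi_R$ of radius $C_02^{-j}$ and size $\exp(O(\Lambda4^j))$. Let $\psi^j$ be the net point nearest to $\psi$, and let $\psi^0=0$.

With squares taken coordinatewise,
$$\|(\psi^j)^2-(\psi^{j-1})^2\|_2\le\|\psi^j-\psi^{j-1}\|_\infty\cdot2R=O(2^{-j}R).$$
By Hoeffding's inequality and a union bound, w.h.p. the signed sum of every such difference is $O(R\sqrt\Lambda)$. The remainder satisfies $\|\psi^2-(\psi^J)^2\|_1=O(1)$. Summing over $j$ and taking a union bound over $R$, we get for all $\psi\in\Psi$
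$$\Big|\sum_i\sigma_i\psi_i^2\Big|\le O(\Lambda^{3/2})(1+\|\psi\|_2)\le\gamma\|\psi\|_2^2+O(\Lambda^3/\gamma).$$
Multiply by $UN(z)$. ∎

**Lemma B.3.** Let $\xi_1,\dots,\xi_m$, with $m\le n$, be independent random vectors. Suppose that $\|\xi_iP\|_2^p\le U$, and that $\sum_i\mathbb E|\xi_iz|^p\le\rho\|Bz\|_p^p$ for all $z$. Then w.h.p.
$$\sum_i|\xi_iz|^p\le O(\rho+\Lambda^3U)\|Bz\|_p^p\quad\text{for all }z.$$

*Proof.* Let $Y(z)=\sum_i|\xi_iz|^p$, and define $Y'$ from an independent copy of the vectors. Swapping each vector with its copy at random preserves the joint law and the sum $Y+Y'$. Apply Lemma B.2 to both families, with loss $|t|^p$ and $\gamma=1/3$. After rearranging, w.h.p.
$$Y(z)\le2Y'(z)+C\Lambda^3U\quad\text{whenever }\|Bz\|_p=1.$$
Suppose that some such $z$ has $Y(z)>4\rho+C\Lambda^3U$. By Markov's inequality, $Y'(z)\le2\rho$ with conditional probability at least $1/2$, which violates the display. So this event has at most twice the failure probability of the display. ∎

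## C Analysis of Algorithm 1

Write $S_{<\ell}$ and $S_{\le\ell}$ for the sample before and after level $\ell$. For $x\in\mathbb R^n$ define
$$F_\ell(x)=\sum_{i\in S_{<\ell}}w_ix_i+2^\ell\sum_{i\in I_\ell\setminus S_{<\ell}}x_i.$$
Then $F_0(x)=\sum_ix_i$ and $F_L(x)=\sum_{i\in S}w_ix_i$. Moreover,
$$F_{\ell+1}(x)-F_\ell(x)=2^\ell\sum_{i\in R_\ell}\sigma_{\ell i}x_i.\tag{6}$$
The signs in (6) are independent of everything that determines $R_\ell$.

**Lemma C.1.** W.h.p. the following hold at every level.

- (a) $F_\ell(u)\le10d$.
- (b) $\big|m_i-\|a_iP\|_2\big|\le\vartheta_\ell/4$ for $i\in I_\ell\setminus S_{<\ell}$.
- (c) $2^\ell u_i\ge1/(16k)$ for $i\in S_\ell$, and $2^\ell u_i\le2/k$ for $i\in R_\ell$.
- (d) $|S_{\le\ell}|\le160kd$ and $|H_\ell|\le160Kd$.

*Proof.* We use induction on $\ell$.

(a) By (2), $F_0(u)\le5d$. At each earlier level $j$, parts (a) and (c) give $\sum_{i\in R_j}(2^ju_i)^2\le20d/k$. By Hoeffding's inequality, each increment (6) is $O(\sqrt{\Lambda d/k})$ w.h.p. There are $O(\Lambda)$ increments, so their total is at most $5d$.

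(b) Fix $i$ and condition on its column of $\Pi_\ell$. W.h.p. it has at least $C\Lambda/2$ non-zero entries. The corresponding buckets are independent. Each contains a member of $S_{<\ell}$ with probability at most $160kd/r\le0.1$.

Let $x$ be the contribution to such a bucket from the rows outside $S_{<\ell}\cup\{i\}$. By (5) and (a),
$$\mathbb E\|xP\|_2^p\le\frac{10d}{r2^\ell}\le\frac{\vartheta_\ell^p}{160}.$$
So $\|xP\|_2>\vartheta_\ell/4$ with probability at most $0.1$. Each bucket is thus accurate with probability at least $0.8$, and the median is accurate w.h.p.

(c) For $\ell<L$, use (b), $\vartheta_\ell\le\theta_\ell$ and $2^\ell/n<1/k$. For $\ell=L$, use $2^L/n\ge1/k$ and $R_L=\emptyset$.

(d) Each member of $S_{\le\ell}$ contributes at least $1/(16k)$ to $F_\ell(u)$. By (b), each member of $H_\ell$ contributes at least $1/(16K)$. Now apply (a). ∎

*Proof of Theorem 2.1.* The row count is immediate. Item 1 follows from Lemma C.1.

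*Item 2.* Let $f_\ell(z)=F_\ell((g(a_iz))_i)$. If $L=0$, there is nothing to prove. Otherwise apply Lemma B.2 to (6), with $U=2/k$ and parameter $\gamma/(2L)$. For $\Delta=\max_\ell|f_\ell(z)-f(z)|$, summing over the levels gives
$$\Delta\le\frac\gamma2\big(f(z)+\Delta\big)+O\Big(\frac{\Lambda^5}{\gamma k}\Big)N(z).$$
Rearranging proves item 2. The same argument for the loss $|t|^p$, with $\gamma=1$, gives
$$2^\ell\sum_{j\in R_\ell}|a_jz|^p\le3\|Bz\|_p^p\quad\text{for all }\ell,z.\tag{7}$$

*The law of the perturbations.* Condition on all $\sigma_{\ell i}$ and $\Pi_\ell$. A bucket of $\Pi'_\ell$ qualifies in step 5 for a given $i$ with probability at least $r^{-1}(1-|H_\ell|/r)\ge0.9/r$. So a qualifying bucket exists w.h.p.

Condition further on the columns of each $\Pi'_\ell$ indexed by $H_\ell$. This fixes the chosen buckets, which are distinct. For $i\in S_\ell$, the vector $e_i$ is now distributed as $\sum_{j\in I_\ell\setminus H_\ell}\zeta_ja_j$. **Under this conditioning, the $e_i$ are independent and symmetric.**

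*Item 3.* By Lemma C.1(b), $\|a_jP\|_2\le\vartheta_\ell$ for $j\in I_\ell\setminus H_\ell$. Hence
$$\mathbb E\|e_iP\|_2^2\le\vartheta_\ell^{2-p}\,\frac{10d}{r2^\ell}\le\vartheta_\ell^2.$$
Bernstein's inequality gives $\|e_iP\|_2=O(\Lambda\vartheta_\ell)$ w.h.p. Therefore $w_i\|e_iP\|_2^p=O(\Lambda^2/K)$.

*Item 4.* By (5) and (7), $w_i\mathbb E|e_iz|^p\le3\|Bz\|_p^p/r$. By item 1, $\sum_ic_i\le170kd$. Put $\xi_i=(c_iw_i)^{1/p}e_i$ if $e_i$ satisfies the bound in item 3, and $\xi_i=0$ otherwise. Lemma B.3 applies with
$$\rho=510kd/r\le\eta,\qquad U=\frac{k}{\Lambda^5}\cdot O\Big(\frac{\Lambda^2}{K}\Big)=O(\eta/\Lambda^3).$$
W.h.p. no vector is truncated, which proves item 4. ∎

The next proposition accounts for the perturbations in the loss.

**Proposition C.2.** Let $0<\eta\le\varepsilon\le1$ and $k=C\Lambda^5/(\varepsilon\eta)$. For a fixed reference and a regular loss, w.h.p.
$$\Big|\sum_{i\in S}w_ig(\tilde a_iz)-f(z)\Big|\le O(\varepsilon)f(z)+O(\eta)N(z)\quad\text{for all }z.$$

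*Proof.* By item 2 of Theorem 2.1 with $\gamma=\varepsilon$, it suffices to show
$$\Big|\sum_{i\in S}w_i\big(g(\tilde a_iz)-g(a_iz)\big)\Big|\le O(\varepsilon)\sum_{i\in S}w_ig(a_iz)+O(\eta)N(z).\tag{8}$$
For $p=1$ this follows from (R1) and item 4. Let $p>1$, and split the sample in two.

*Rows with $\lambda_i>1/\varepsilon$.* By (R1) and Young's inequality,
$$|g(t+e)-g(t)|\le O\big(g(t)^{1-1/p}|e|+|e|^p\big)\le\varepsilon g(t)+O(\varepsilon^{1-p})|e|^p.$$
These rows have $c_i\ge1/\varepsilon\ge\varepsilon^{1-p}$. So item 4 bounds their contribution as required.

*Rows with $\lambda_i\le1/\varepsilon$.* Here $c_i=\lambda_i$. By (R2), $g(t+e)=g(t)+g'(t)e+O(|e|^p)$. Thus for $\lambda\ge1$,
$$g(t+e)-g(t)=\frac{g(t+\lambda e)-g(t-\lambda e)}{2\lambda}+O(\lambda^{p-1}|e|^p).$$
Take $\lambda=\lambda_i$. By item 4, the weighted remainders sum to $O(\eta)N(z)$.

The main term is odd in $e$. By symmetry we may write $e_i=\tau_i\bar e_i$, with independent signs $\tau_i$, and condition on the $\bar e_i$. Items 3 and 4 do not depend on these signs. With $v_i^\pm=a_i\pm\lambda_i\bar e_i$ and $\omega_i=w_i/\lambda_i$, the main terms sum to
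$$\tfrac12\sum_i\tau_i\omega_ig(v_i^+z)-\tfrac12\sum_i\tau_i\omega_ig(v_i^-z).$$
By item 3 and $\eta\le\varepsilon$,
$$\omega_i\big(\|v_i^\pm P\|_2^p+b/n\big)\le\frac{2w_iu_i}{\lambda_i}+2\lambda_i^{p-1}w_i\|e_iP\|_2^p=O(\Lambda^2/k).$$
Lemma B.2 therefore bounds each of the two signed sums by $\varepsilon\sum_i\omega_ig(v_i^\pm z)+O(\eta)N(z)$. Finally, (R1) gives
$$\omega_ig(v_i^\pm z)\le2w_ig(a_iz)+O(c_iw_i|e_iz|^p).$$
Another use of item 4 proves (8). ∎

## D Analysis of Algorithm 2

*Proof of Theorem 2.2.* The initial $B$ has $m=O(d\Lambda)$ rows. Comparing $\ell_p$ and $\ell_2$ norms gives
$$\|Az\|_p\le\|Bz\|_p\le2\sqrt{mn}\,\|Az\|_p.$$
In each round, the current reference is independent of the sketch being used. Apply Proposition C.2 to the loss $|t|^p$, with $\varepsilon=\eta$ a small constant. It gives
$$\big|\|\tilde Az\|_p^p-\|Az\|_p^p\big|\le\tfrac18\|Bz\|_p^p.$$
The next matrix $B'$ therefore satisfies
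$$\|Az\|_p^p\le\|B'z\|_p^p\le\|Az\|_p^p+\tfrac14\|Bz\|_p^p.$$
It has at most $n$ more rows than $B$, so it is again a reference. The distortion $D=\sup_z\|Bz\|_p^p/\|Az\|_p^p$ becomes at most $1+D/4$. After $O(\Lambda)$ rounds it is at most $2$. Each round uses $O(\Lambda^7d)$ sketch rows. ∎

## E Application to regression loss functions

**Lemma E.1.** The losses (1) are regular and satisfy (3) with $\nu=O(\mu)$.

*Proof.* The first two losses are regular with $b=0$. The logistic loss is $1$-Lipschitz and within $\ln2$ of $t_+$, so it is regular with $b=1$.

For the probit loss we take $b=1$. Munteanu et al. (2022, Lemma 2.6) show that
$$t^{p-1}\le g'(t)\le t^{p-1}+(p-1)/t\qquad(t\ge1).$$
Integrating gives $g(t)=\Omega(t^p)$ and $|g(t)-t^p/p|\le C+(p-1)\ln t=O(t^{p-1})$ for $t\ge1$. Since $|x^{1/p}-y^{1/p}|\le|x-y|/y^{1-1/p}$, and $g$ is bounded for $t\le1$, (R3) holds with $h(t)=p^{-1/p}t_+$.

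For (R1) we need $g'=O(g^{1-1/p})$. For $t\ge1$ this follows from the bounds above. For $t\le1$ we have
$$g'(t)=\varphi(t)/\Phi_p(-t)=O(\varphi(t)),\qquad g(t)\ge\Phi_p(t)\ge\varphi(|t|+1).$$
The ratio $\varphi(t)/\varphi(|t|+1)^{1-1/p}$ is bounded, which proves (R1).

For (R2), use $g''=g'\,(g'-\operatorname{sgn}(t)|t|^{p-1})$. The same bounds give $|g''(t)|=O(|t|^{p-2})$ for $t\ne0$. For $p>1$ this integrates to (R2).

It remains to check (3), which is trivial for $|t|^p$. The other three losses satisfy $g(t)=\Omega(t_+^p)$. Applying $\mu$-complexity to $-z$ gives
$$\|Az\|_p^p\le(1+\mu)\|(Az)_+\|_p^p=O(\mu)f(z).$$
The logistic and probit losses are positive and increasing. Counting the rows with $a_iz\ge-1$ and $a_iz<-1$ separately gives $n\le f(z)/g(-1)+\|Az\|_p^p=O(\mu)f(z)$. ∎

*Proof of Theorem 3.1.* Run Algorithm 2 alongside an independent copy of Algorithm 1 with
$$\eta=\varepsilon/\nu,\qquad k=C\Lambda^5\nu/\varepsilon^2.$$
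By Theorem 2.2 and (3), the reference satisfies $N(z)\le2\nu f(z)$. Proposition C.2 then gives error $O(\varepsilon)f(z)$, and we rescale $\varepsilon$ by a constant.

The sample has at most $160kd$ points. The sketch has $O(\Lambda^8d+\Lambda^2kd/\eta)$ rows. It consists of $O(\Lambda^2)$ matrices, each with w.h.p. $O(\Lambda)$ non-zero entries per column. Lemma E.1 gives the last assertion. ∎

## F Extraction in unrestricted time

*Proof of Theorem 4.1.* Assume that $\varepsilon$ is below a small constant. Assume also that $\nu/\varepsilon\le n$, since otherwise we can store $A$. Obtain $B$ from Theorem 2.2.

*One query.* Take nested sets $I_\ell$ as in Algorithm 1, now with $L=\lceil\log_2(100n)\rceil$. Use one $r$-sketch $\Pi_\ell$ on each $I_\ell$, where $r=\Theta(L^2\nu/\varepsilon^2)$. Fix $z$ and put
$$y=Az,\qquad\rho=\|Bz\|_p^p,\qquad\theta_\ell^p=\frac{1000L\rho}{r2^\ell}.$$
For $i\in I_\ell$, let $\tilde y_{\ell i}$ be the median of $(\Pi_\ell)_{ji}(\Pi_\ell y)_j$ over the buckets $j$ containing $i$. Define
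$$\hat g_{\ell i}=\min_{|e|\le\theta_\ell}g(\tilde y_{\ell i}+e),\qquad\hat f(z)=-\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\sigma_{\ell i}\,\hat g_{\ell i}.$$

By Markov's inequality, with probability at least $0.98$ we have $I_L=\emptyset$ and $\sum_{i\in I_\ell}|y_i|^p\le100L2^{-\ell}\rho$ for all $\ell<L$. In that case (5) shows that each bucket has error at most $\theta_\ell$ with probability at least $0.9$. So w.h.p. every median has error at most $\theta_\ell$.

Put $D_{\ell i}=g(y_i)-\hat g_{\ell i}$ if $|\tilde y_{\ell i}-y_i|\le\theta_\ell$, and $D_{\ell i}=0$ otherwise. In the first case $0\le\hat g_{\ell i}\le g(y_i)$. By (R1), $\sqrt g$ is Hölder continuous with exponent $p/2$, so
$$D_{\ell i}^2\le4g(y_i)\big(\sqrt{g(y_i)}-\sqrt{\hat g_{\ell i}}\big)^2=O\big(g(y_i)\theta_\ell^p\big).$$
On the good events above, telescoping gives
$$\hat f(z)-f(z)=\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\sigma_{\ell i}D_{\ell i}.$$
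The right side is a martingale sum. Since $\mathbb E\sum_{i\in I_\ell}g(y_i)=2^{-\ell}f(z)$, its second moment is
$$O(L^2\rho f(z)/r)=O(L^2\nu f(z)^2/r).$$
By Chebyshev's inequality, $\hat f(z)=(1\pm\varepsilon)f(z)$ with probability at least $0.9$.

*All queries.* Put $\gamma=\varepsilon/\nu$. In the norm $\|B\cdot\|_p$, take a $\gamma n^{1/p}$-net of the ball of radius $n^{1/p}/\gamma$. It has $e^{O(d\Lambda)}$ points. The median of $O(d\Lambda)$ independent estimators is w.h.p. accurate on the whole net. These estimators use $O(\Lambda^5\nu d/\varepsilon^2)$ rows in total.

The decoder chooses any $A^*\in\mathbb R^{n\times d}$ with $\|A^*z\|_p\le\|Bz\|_p$ for all $z$, such that the medians are within $1\pm\varepsilon$ of its loss $f^*$ on the net. The matrix $A$ is one such choice. We claim that $f^*=(1\pm O(\varepsilon))f$ everywhere.

By (R1), $f^{1/p}$ and $(f^*)^{1/p}$ are $O(1)$-Lipschitz in $\|B\cdot\|_p$. By (3), $f^{1/p}\ge N^{1/p}/(2\nu)$. So the claim holds at every point of the ball with $N(z)\ge n$. This includes the boundary, and the whole ball if $b=1$. If $b=0$, homogeneity completes the claim.

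Now let $b=1$ and consider $z$ on or outside the boundary. By (R3), the two roots differ from $\|h(Az)\|_p$ and $\|h(A^*z)\|_p$ by $O(n^{1/p})=O(\varepsilon)f(z)^{1/p}$. These two homogeneous functions thus agree within $1\pm O(\varepsilon)$ on the boundary, and hence everywhere. This proves the claim outside the ball as well.

Finally, $A^*$ satisfies (3) with $4\nu$. Apply Theorem 3.1 to $A^*$ off-line and rescale $\varepsilon$. ∎

## G Proof of the lower bound

For the logistic loss and the probit loss with $p=1$, we have $g(xt)/x\to t_+$ as $x\to\infty$. A coreset for either loss is therefore a coreset for $t_+$. So it suffices to treat $g(t)=t_+$.

### G.1 The hard instance

Let $\lambda=\lceil\log_2(\mu d/\varepsilon^2)\rceil=O(\log d)$, and let $c_0>0$ be a small constant. Choose the largest integers $q_0,q_1,q_2$ with
$$2^{q_0}\le\frac d{4\lambda},\qquad2^{q_1}\le\mu,\qquad2^{q_2}\le\frac{c_0}{\varepsilon^2\lambda^6}.$$
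Put $q=q_0+q_1+q_2\le\lambda$. A *label* is a string $\iota=(\beta,y,x)\in\{0,1\}^q$ with parts of these three lengths. We call $\beta$ its *block* and $y$ its *sector*.

By Rompel (1990), one-way functions yield signatures that are existentially unforgeable under chosen-message attacks. That is, a polynomial-size adversary with the public key and a signing oracle has negligible probability of signing a message it did not query.

Write verification of messages of length $O(\lambda)$ as a NAND circuit with $T$ wires. Its inputs are the public key, the message and the signature. Take the security parameter to be a small constant power of $d$, so that $T\le d^{\min\{\alpha,c_2,1\}/3}$. Put
$$J=\Big\lfloor\frac d{4T}\Big\rfloor,\qquad G=\Big\lfloor\frac{c_0\mu}{\varepsilon\lambda T}\Big\rfloor.$$
For large $d$ we have $G\ge\mu$.

Alice holds independent uniform bits $X_{\gamma,\iota,j}$ for $\gamma\in[G]$, $\iota\in\{0,1\}^q$ and $j\in[J]$. She signs every message $(\gamma,\iota,j,X_{\gamma,\iota,j})$. Bob holds a uniform group index $\gamma^*\in[G]$.

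The $0/1$ matrix $A_0$ has one row for each pair $(\gamma,\iota)$. Its columns are as follows.

- For each $j\in[J]$, there are $T$ columns. They hold the wire values of the verification of this row's $j$-th signed message.
- A column $v$ equals $0$ if $\gamma=\gamma^*$ and $1$ otherwise.
- For each block $\beta$, there are columns $(u_\beta,\xi_\beta)\in\mathbb R\times\mathbb R^{q_1+q_2}$. They equal $(1,y,x)$ if $\gamma=\gamma^*$ and $\iota=(\beta,y,x)$. Otherwise they are zero.

There are at most $d$ columns, and we pad with zeros. The input is
$$A=[\mu A_0;\,-A_0].$$
It is $\mu$-complex, because $\|(Az)_\pm\|_1=\mu\|(A_0z)_\pm\|_1+\|(A_0z)_\mp\|_1$. It has $2G2^q\le\mu^2d/\varepsilon^3$ rows.

Alice streams the wire columns and sets $v=1$ in every row of $A_0$. Bob corrects $v$ and streams the block columns. His updates do not depend on $X$.

### G.2 What every coreset must contain

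Fix an $\varepsilon$-coreset $(a_i',w_i)$ of $A$. We view the columns as linear forms on $\mathbb R^d$. For a function $\Phi$ on $\mathbb R^d$, write
$$[\Phi]=\sum_i\Phi(a_i),\qquad[\Phi]'=\sum_iw_i\Phi(a_i').$$
For every linear form $l$, we have $[l_+]'=(1\pm\varepsilon)[l_+]$, and hence the same for $|l|$. We call $l_+$ a *hinge*. Put
$$u=\sum_\beta u_\beta,\qquad W=[|u|]=(\mu+1)2^q,\qquad W_1=W2^{-q_0},\qquad W_2=W2^{-q_0-q_1}.$$
Note that $[|u_\beta|]=W_1$ and $W_1/\mu\le W_2$.

A continuous, piecewise linear, compactly supported function can be written as $\phi(t)=\sum_hb_h(t-t_h)_+$, with $\sum_hb_h=\sum_hb_ht_h=0$. For real numbers $l$ and $u$, these two equations give
$$|u|\,\phi(l/u)=\sum_hb_h(l-t_hu)_+,\tag{9}$$
where the left side is read as $0$ if $u=0$. So the coreset approximately preserves such test functions.

For a vector in $\mathbb R^d$ and a block $\beta$, let $(y,x)$ be a $0/1$ vector minimizing
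$$D_\beta=\|\xi_\beta-u_\beta\,(y,x)\|_1.$$
Its *rounded label* in this block is $\iota_\beta=(\beta,y,x)$. For a label $\iota$ with block $\beta$, put $Q(\iota)=[\,|u_\beta|\,\mathbf 1\{\iota_\beta=\iota\}\,]'$. The next lemma shows that this mass is spread almost uniformly over the labels.

**Lemma G.1.** We have $\sum_\beta[D_\beta]'\le4q\varepsilon W$ and $\sum_\iota|Q(\iota)-(\mu+1)|\le W/10$.

*Proof.* For a coordinate $\xi$ of $\xi_\beta$, we have the identities
$$\min\{|\xi|,|\xi-u_\beta|\}=|\xi|+|\xi-u_\beta|-|\xi-u_\beta/2|-|u_\beta|/2,$$
$$\operatorname{dist}(\xi,\operatorname{conv}\{0,u_\beta\})=(-\xi)_++(\xi-u_\beta)_+-(-u_\beta)_+.$$
Both left sides vanish on the rows of $A$. Each absolute value in the first identity has total at most $W_1$ on $A$. Thus $[D_\beta]'\le4q\varepsilon W_1$, which proves the first claim.

Each hinge in the second identity vanishes on $\mu A_0$, so its total is at most $W_1/\mu$. Summing over the coordinates of $\xi_\beta$ gives
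$$\Big[\sum_\xi\operatorname{dist}(\xi,\operatorname{conv}\{0,u_\beta\})\Big]'\le3q\varepsilon W_2.\tag{10}$$

Fix a block $\beta$, a sector $y$ and $s\in\{0,1\}^{q_2}$. Let $\Delta_y$ be the affine function that equals $\|y'-y\|_1$ for $y'\in[0,1]^{q_1}$. Put
$$l(y',x')=\langle s,x'\rangle-2(q+1)\Delta_y(y').$$
Let $\phi$ interpolate linearly the values $(-1)^t$ at $t=0,\dots,q$ and the value $0$ at all other integers. Then $\phi\circ l$ is $O(q)$-Lipschitz in $\ell_1$.

Consider $\Phi=|u_\beta|\,\phi(l(\xi_\beta/u_\beta))$. On the input,
$$[\Phi]=(\mu+1)\sum_x(-1)^{\langle s,x\rangle}.$$
By (9), $\Phi$ is a combination of $q+3$ hinges, with coefficients at most $4$ in absolute value and thresholds in $[-1,q+1]$. Each hinge is $O(q^2)$ on the rows of $\pm A_0$. It vanishes outside group $\gamma^*$ and block $\beta$. On $A_0$, it also vanishes outside sector $y$. Its total on $A$ is therefore
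$$O(q^2)\,(\mu2^{q_2}+2^{q_1+q_2})=O(q^2)W_2.$$
It follows that $|[\Phi]'-[\Phi]|=O(q^3)\varepsilon W_2$.

Now clip $\xi_\beta/u_\beta$ to the unit cube in every coreset row with $u_\beta\ne0$. By (10), this changes $[\Phi]'$ by $O(q^2)\varepsilon W_2$. After clipping, a row whose rounded sector differs from $y$ has $\Delta_y\ge1/2$. It therefore has $l\le-1$ and contributes zero.

Round the other rows to their labels. This changes the sum by $O(q)D_{\beta,y}$, where $D_{\beta,y}$ is their contribution to $[D_\beta]'$. Hence, for every $s$,
$$\Big|\sum_x\big(Q(\beta,y,x)-(\mu+1)\big)(-1)^{\langle s,x\rangle}\Big|\le O(q^3)\varepsilon W_2+O(q)D_{\beta,y}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_x|Q(\beta,y,x)-(\mu+1)|$ is at most $2^{q_2/2}$ times the right side. Summing over $\beta$ and $y$ gives $O(q^3)\varepsilon2^{q_2/2}W$. For small $c_0$, this is at most $W/10$. ∎

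For $j\in[J]$, Bob *decodes* a coreset row with $u\ne0$ as follows. He divides its $j$-th set of wire columns by $u$ and rounds to bits. Let $V_j$ be the set of labels $\iota$ for which some row yields a valid signature on a message of the form $(\gamma^*,\iota,j,\cdot)$.

**Lemma G.2.** For every $j$, we have $|V_j|\ge0.8\cdot2^q$.

*Proof.* Define the vector of linear forms $\zeta=\sum_\beta(u_\beta\beta,\xi_\beta)\in\mathbb R^q$. On $A_0$, it equals the label in group $\gamma^*$ and is zero elsewhere. We use $O(T)$ tests $(l,F)$, each consisting of a linear form and a set of allowed values:

- $(0,\{0\})$;
- $(t,\{0,1\})$ for each wire $t$ in the $j$-th set;
- $(t_1+t_2+2t_3,\{2,3\})$ for each gate $t_3=\operatorname{NAND}(t_1,t_2)$;
- $(t,\{\text{prescribed bit}\})$ for the output wire and the wires holding the public key, $\gamma^*$ and $j$;
- $(t-\zeta_h,\{0\})$ for the wire $t$ holding the $h$-th bit of the label.

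On bits, the gate test holds exactly when the gate is evaluated correctly. Put $\rho=1/(100q)$. A row *passes* a test if $u\ne0$ and $(l-4v)/u$ is within $\rho$ of $F$.

*Most of the mass passes.* For a given test, put
$$\phi(t)=\sum_{a\in F}\big(1-|t-a|/\rho\big)_+,\qquad\Phi=|u|\,\phi\big((l-4v)/u\big).$$
Then $0\le\Phi\le|u|$, the function $\Phi$ vanishes on failing rows, and $[\Phi]=W$. By (9), $\Phi$ is a combination of hinges $(l-4v-t_hu)_+$, with $|t_h|\le4$ and total absolute coefficient $O(q)$.

Outside group $\gamma^*$, the rows of $A_0$ have $u=0$ and $l-4v\in[-4,0]$. There each hinge vanishes on $\mu A_0$ and is at most $4$ on $-A_0$. Its total on $A$ is thus $O(W+G2^q)=O(GW/\mu)$. Since the weights are non-negative,
$$[\,|u|\,\mathbf 1\{\text{fail}\}\,]'\le[|u|]'-[\Phi]'=O(q\varepsilon G/\mu)W.$$
By the choice of $G$, the sum over all tests is at most $W/100$. So the rows passing every test have total mass $\sum w_i|u(a_i')|\ge(0.99-\varepsilon)W$.

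*Passing rows give signatures.* Consider a row that passes every test. The first test gives $|4v/u|\le\rho$, so each $l/u$ is within $2\rho$ of its set $F$. Rounding moves each wire by at most $2\rho$. A rounded gate form is then an integer within $10\rho$ of $\{2,3\}$, so the gate is correct.

The rounded wires thus form an accepting verification of a message $(\gamma^*,\iota,j,\cdot)$. In particular $\iota\in V_j$. The label tests also give
$$\|\zeta-u\iota\|_1\le4q\rho|u|=0.04|u|.$$

*The signed label agrees with the rounded label.* For this row, assume $u>0$. The case $u<0$ follows by negating the row. We have $\|\zeta-\sum_\beta u_\beta\iota_\beta\|_1\le\sum_\beta D_\beta$, and so
$$\Big\|\sum_\beta u_\beta(\iota_\beta-\iota)\Big\|_1\le0.04u+\sum_\beta D_\beta.$$
Take the inner product with the sign vector $\mathbf 1-2\iota$. This shows that $\sum_\beta u_\beta\|\iota_\beta-\iota\|_1$ obeys the same upper bound. Moreover,
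$$\sum_{\beta:\iota_\beta\ne\iota}u_\beta\le\sum_\beta u_\beta\|\iota_\beta-\iota\|_1+q\sum_\beta(u_\beta)_-.$$
Since $2\sum_\beta(u_\beta)_-=\sum_\beta|u_\beta|-u$, we obtain
$$\sum_{\beta:\iota_\beta=\iota}|u_\beta|\ge0.96|u|-\sum_\beta D_\beta-q\Big(\sum_\beta|u_\beta|-|u|\Big).$$

Both subtracted terms are non-negative on every row, and $[\sum_\beta|u_\beta|-|u|]'\le2\varepsilon W$. Sum over the rows that pass every test. By the first part of Lemma G.1,
$$\sum_{\iota\in V_j}Q(\iota)\ge0.96(0.99-\varepsilon)W-6q\varepsilon W\ge0.9W$$
for large $d$. The second part of Lemma G.1 now gives $(\mu+1)|V_j|\ge0.8W$. ∎

### G.3 The reduction

*Proof of Theorem 4.2.* Alice runs the algorithm on her updates and sends its memory state $\Sigma$ to Bob. He completes the stream and decodes the output. If he finds a valid signature on $(\gamma^*,\iota,j,X')$, he guesses $X_{\gamma^*,\iota,j}=X'$. Otherwise he guesses at random.

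A valid signature with the wrong bit is a forgery. The whole experiment can be simulated from the public key and a signing oracle, in time polynomial in $d$ and hence in the security parameter. So a forgery has probability $o(1)$. By Lemma G.2, Bob's guess at a uniform index $(\gamma^*,\iota,j)$ is correct with probability at least
$$\frac12+\frac12\cdot\frac23\cdot0.8-o(1)\ge\frac34.$$

Let $R$ consist of the public key and the algorithm's random bits. Then $R$ is independent of $X$, and $(X,\Sigma,R)$ is independent of $\gamma^*$. Independence of the bits, Fano's inequality and concavity of the binary entropy $H_2$ give
$$|\Sigma|\ge I(\Sigma;X\mid R)\ge\sum_{\gamma,\iota,j}I(\Sigma;X_{\gamma,\iota,j}\mid R)\ge\big(1-H_2(1/4)\big)\,G\,2^qJ.$$
The right side is
$$\Omega\Big(\frac{\mu^2d^2}{\varepsilon^3T^2\lambda^8}\Big),$$
which exceeds $\mu^2d^{2-\alpha}/\varepsilon^3$ for large $d$.

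Finally, if $\mu=1$, then $\|(Az)_+\|_1=\|Az\|_1/2$. Given an $\ell_1$ coreset, replace each point $a_i'$ by the two points $\pm a_i'$, each of weight $w_i/2$. The result is a ReLU coreset, so the bound also holds for the $\ell_1$ loss. ∎
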